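# On Lower Bounds for the Burst-Covering Radius of Melas and BCH Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sac Himelfarb and Schwartz placed the burst-covering radius of the binary Melas code of length $2^m-1$ between $m+2$ and $3m/2+O(1)$. They gave similar bounds for BCH codes and asked for better lower bounds. We prove that the Melas radius is at least $m+\lfloor\log_2 m\rfloor$, for every $m\ge3$ and every primitive element. The proof adapts Richards' construction of gaps between sums of two squares. We then consider binary primitive $e$-error-correcting BCH codes with $e\ge2$ and $2e-1<2^{\lceil m/2\rceil}$. For all large even $m$, some primitive elements give a radius of at least $(e-1)m+\log_2m+\log_2\log_2m-9$. For all $m$, every primitive element gives at least $(e-1)m+\log_2(e/(5m))$. Finally, we show that covering a fixed fraction of the Melas syndromes, strictly between $0$ and $1$, takes bursts of length $m+\Theta(\log m)$.

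## I. Introduction

A burst of length $b$ is a vector whose support lies in $b$ cyclically consecutive positions. The packing problem for bursts is classical, and cyclic codes solve it very efficiently [1]. The covering problem was introduced only recently, by Sac Himelfarb and Schwartz [12]. The *burst-covering radius* of a linear code is the least $b$ such that every syndrome is the syndrome of a burst of length $b$.

The central examples in [12] are the binary codes $\mathrm{Melas}(m)$ and $\mathrm{BCH}(e,m)$ of length $2^m-1$. Throughout this paper, $m\ge3$, and BCH codes satisfy
$$e\ge2,\qquad 2e-1<2^{\lceil m/2\rceil}.\tag{1}$$
The redundancies are then $r=2m$ and $r=em$, respectively. We call $\Delta=b-(r-m)$ the *excess* of the code. With logarithms in base $2$, and with $e=2$ for Melas codes, [12, Theorems 35–37] give
$$2\le\Delta\le \frac m2+\log e+2.\tag{2}$$

The gap in (2) is the first open problem posed in [12]. The upper bound comes from character sums, which show that every dual codeword contains every short pattern. A better lower bound needs a dual codeword that *avoids* a run of zeros, even though that run is expected to occur many times. A sequel [13] studies the $b$-symbol weights of dual Melas codes and gives a faster algorithm for the radius. (We have seen only an excerpt of [13].) To our knowledge, no unbounded lower bound on $\Delta$ has been published for either family.

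We prove the following results.

1. Every Melas code has $\Delta\ge\lfloor\log m\rfloor$ (Corollary 12). The precise form of the bound is within $2$ of every value tabulated in [12]. An analogous bound holds for Zetterberg codes.
2. For all large even $m$, some primitive elements give $\mathrm{BCH}(e,m)$ an excess of at least $\log m+\log\log m-9$ (Theorem 15). For every $m$ and every primitive element, the excess is at least $\log(e/(5m))$ (Theorem 17). Hence the upper bound in (2) has the right order when $e$ is exponential in $m$.
3. For Melas codes, the burst length needed to cover a fixed fraction in $(0,1)$ of the syndromes lies between $m+\frac12\log m-O(1)$ and $m+2\log m+O(1)$ (Theorem 19).

For fixed $e$, these results do not close the gap in (2). In particular, they give no improvement for $\mathrm{BCH}(2,m)$ with $m$ odd.

The methods come from number theory. Melas bursts turn out to give norms from a quadratic extension of $\mathbb F_2[Y]$. These are a characteristic-two analogue of sums of two squares; see [2] for odd characteristic. The first result adapts the congruence construction that Richards [10] used to find gaps of order $\log x$ between sums of two squares, later refined in [3]. Theorem 15 is modelled on Montgomery's conditional construction of large least non-residues [8, Ch. 13]. The use of Weil's bound to prescribe characters of small polynomials at a primitive element appears in [1]. The third result uses arguments of Landau [5] and Turán [14].

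Section II collects the tools. Sections III and IV treat Melas codes and BCH codes, respectively. Section V concerns typical syndromes, and Section VI lists open questions.

## II. Preliminaries

We set $\deg0=-\infty$, and write $v_p(F)$ for the exponent of an irreducible polynomial $p$ in $F$. Generator polynomials are binary, non-constant, squarefree and coprime to $X$. The *order* of $g$ is the least $n\ge1$ with $g\mid X^n-1$.

Given a primitive $\alpha\in\mathbb F_{2^m}$, let $M_t$ be the minimal polynomial of $\alpha^t$. The code $\mathrm{Melas}(m)$ is generated by $M_1M_{-1}$, and $\mathrm{BCH}(e,m)$ by $M_1M_3\cdots M_{2e-1}$. Under our standing assumptions, the factors of each product are distinct and have degree $m$ [12, Section V].

### A. Bursts and runs of zeros

The syndromes of a cyclic code may be identified with the residues modulo its generator polynomial.

**Definition 1.** A residue modulo $g$ is *covered at length $\ell$* if it is congruent to $X^if$ for some $i\ge0$ and some $f\in\mathbb F_2[X]$ with $\deg f<\ell$. The burst-covering radius $b(g)$ is the least $\ell$ at which every residue is covered.

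**Theorem 2** ([12, Corollary 24]). *Let $\mathcal C$ be a binary cyclic code with generator polynomial $g$, and let $Z(c)$ be the length of the longest cyclic run of zeros in $c$. Then*
$$b(g)=\deg g-\min_{0\ne c\in\mathcal C^\perp}Z(c).$$

A lower bound for a divisor of $g$ gives one for $g$.

**Lemma 3.** *If $g=GH$ and $G$ is non-constant, then $b(g)\ge\deg H+b(G)$.*

*Proof:* Choose $s$ that is not covered modulo $G$ at length $b(G)-1$. If $Hs\equiv X^if\pmod g$, then $f=Hf_1$ with $s\equiv X^if_1\pmod G$. Hence $\deg f\ge\deg H+b(G)-1$. ∎

### B. Character sums

We use two forms of Weil's bound.

**Theorem 4** ([6, Theorem 5.41]). *Let $\psi$ be a multiplicative character of $\mathbb F_q$ of order $n>1$. Let $f\in\mathbb F_q[X]$ be monic and not an $n$-th power, with $D$ distinct roots in its splitting field. Then $\left|\sum_{x\in\mathbb F_q}\psi(f(x))\right|\le(D-1)\sqrt q$.*

Put $\Lambda(f)=\deg p$ if $f\in\mathbb F_2[X]$ is a positive power of an irreducible $p$, and $\Lambda(f)=0$ otherwise. Recall that $\sum_{\deg f=d}\Lambda(f)=2^d$ for $d\ge1$.

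**Theorem 5** (Weil; see [11, Ch. 4]). *Let $\psi$ be a non-trivial character of $(\mathbb F_2[X]/g)^*$, extended by zero to non-units. For every $d\ge1$,*
$$\Big|\sum_{\deg f=d}\Lambda(f)\psi(f)\Big|\le(\deg g-1)2^{d/2}.$$

### C. Truncated inclusion-exclusion

For integers $W,J\ge0$, define $B_J(W)=\sum_{j=0}^J(-1)^j\binom Wj$. The next lemma is a standard form of the Bonferroni inequalities.

**Lemma 6.** *Let $J$ be odd. Then $B_J(W)\le\mathbf 1[W=0]$. Suppose further that $\lambda\ge1$ and $J+1\ge10\lambda$, and that $W$ is a bounded random variable with values in the non-negative integers, satisfying*
$$\Pr[W=0]\ge\exp(-2\lambda),\qquad \mathbb E\binom W{J+1}\le\frac{\lambda^{J+1}}{(J+1)!}.$$
*Then $\mathbb E\,B_J(W)\ge\frac12\exp(-2\lambda)$.*

*Proof:* We have $B_J(0)=1$, and $B_J(W)=-\binom{W-1}J$ for $W\ge1$. Therefore
$$\mathbf 1[W=0]-\binom W{J+1}\le B_J(W)\le\mathbf 1[W=0].$$
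Take expectations and use $\lambda^{J+1}/(J+1)!\le(\exp(1)/10)^{10\lambda}\le\frac12\exp(-2\lambda)$. ∎

## III. Burst-Covering Radius of Melas Codes

The Melas syndrome of the burst $X^if$ is $(\alpha^if(\alpha),\alpha^{-i}f(\alpha^{-1}))$. The product of its two entries is $f(\alpha)f(\alpha^{-1})$, whatever the position $i$. We shall construct a field element that is not such a product for any $f$ of small degree.

### A. Norms

Let $Y=X+X^{-1}$. The Laurent polynomials over $\mathbb F_2$ fixed by $X\mapsto X^{-1}$ are exactly the polynomials in $Y$, as one sees by repeatedly cancelling the leading term.

**Definition 7.** The *norm* of $f\in\mathbb F_2[X]$ is
$$N(f)=f(X)f(X^{-1})\in\mathbb F_2[Y].$$
For a non-zero $F=Y^a(1+\varepsilon Y+\cdots)\in\mathbb F_2[Y]$, the *sign* of $F$ is $\sigma(F)=(-1)^\varepsilon$. An irreducible $p\in\mathbb F_2[Y]$ is *inert* if $\sigma(p)=-1$.

The degree of $N(f)$ in $Y$ is at most $\deg f$. The sign is multiplicative, $\sigma(Y)=1$, and $1+Y$ is inert.

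Let $\theta\ne0$ be a root of an irreducible $p$ of degree $d$. The coefficient of $Y$ in $p$ is the sum of the reciprocals of the roots of $p$. Thus
$$p\text{ is inert}\iff\operatorname{Tr}_{\mathbb F_{2^d}/\mathbb F_2}(\theta^{-1})=1.\tag{3}$$
This trace condition is familiar from the theory of self-reciprocal polynomials [7].

**Lemma 8.** *If $F$ is a non-zero norm, then $v_p(F)$ is even for every inert $p$. In particular, $\sigma(F)=1$.*

*Proof:* Let $\theta$ be a root of an inert $p$. The substitution $X=\theta U$ turns $X^2+\theta X+1$ into $\theta^2(U^2+U+\theta^{-2})$. By (3), $\theta^{-2}$ has trace $1$, so this quadratic is irreducible over $\mathbb F_2(\theta)$.

Now $\mathbb F_2[X,X^{-1}]=\mathbb F_2[Y][X]/(X^2+YX+1)$, so the quotient of this ring by $p$ is a field containing $\mathbb F_2[Y]/p$. Hence $p$ remains prime in $\mathbb F_2[X,X^{-1}]$, and its valuation there extends $v_p$. The automorphism $X\mapsto X^{-1}$ fixes $p$, so $p$ divides $f(X)$ and $f(X^{-1})$ equally often. The last claim follows from the multiplicativity of $\sigma$. ∎

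### B. A residue class without small norms

For $k\ge0$, let $\nu_k(p)$ be the number of odd positive integers $j$ with $j\deg p\le k$. Define
$$R_k=\prod_{p\text{ inert}}p^{2\nu_k(p)}.$$

**Lemma 9.** *We have $\deg R_k=2^{k+1}-2$. If $u\ne0$, $\deg u\le k$ and $\sigma(u)=-1$, then there is an inert $p$ for which $v_p(u)$ is odd and smaller than $v_p(R_k)$.*

*Proof:* Let $\theta\in\mathbb F_{2^i}^*$ have minimal polynomial $p$. By (3) and transitivity of the trace, $\operatorname{Tr}_{\mathbb F_{2^i}/\mathbb F_2}(\theta^{-1})=1$ exactly when $p$ is inert and $i/\deg p$ is odd. There are $2^{i-1}$ such $\theta$. Summing over $1\le i\le k$ gives
$$\sum_{p\text{ inert}}\nu_k(p)\deg p=2^k-1,$$
which proves the first claim.

If $\sigma(u)=-1$, some inert $p$ has odd exponent $j$ in $u$. Since $j\deg p\le k$, we have $j\le2\nu_k(p)-1$. ∎

The next construction ties each large polynomial $F$ in a residue class to a small polynomial $u$ of the opposite sign. Either $F$ has the wrong sign to be a norm, or it inherits from $u$ an inert factor with odd exponent.

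**Theorem 10.** *Let $P\in\mathbb F_2[Y]$ be irreducible of degree $m\ge3$, and let $k\ge1$ satisfy*
$$2^{k+1}-2\lceil k/2\rceil\le m.\tag{4}$$
*Then there is $c\in\mathbb F_2[Y]$ such that no norm of degree less than $m+k$, including $0$, is congruent to $c$ modulo $P$.*

*Proof:* The hypotheses give $m>2^k>k$. In particular, $P$ has no irreducible factor of degree at most $k$.

We use two immediate properties of a congruence $A\equiv B\pmod M$ with $B\ne0$:

- (a) If $v_Y(B)+2\le v_Y(M)$, then $A\ne0$ and $\sigma(A)=\sigma(B)$.
- (b) If $v_p(B)<v_p(M)$, then $v_p(A)=v_p(B)$.

We shall choose $c$ with $\deg c<m+k$. The polynomials to be excluded are then $F=c+Ph$ with $\deg h<k$.

*Case 1: $\sigma(P)=1$.* Since $\nu_k(1+Y)=\lceil k/2\rceil$, the polynomial
$$M=\frac{Y^{k+2}R_k}{(1+Y)^{2\lceil k/2\rceil}}$$
is coprime to $1+Y$. By Lemma 9 and (4), $\deg M\le m+k$. Choose $c$ with $\deg c<\deg M$ and $(1+Y)c\equiv P\pmod M$. For $F=c+Ph$ we get
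$$(1+Y)F\equiv Pu\pmod M,\qquad u=1+(1+Y)h.$$
Here $u\ne0$, $\deg u\le k$, and $1+Y$ does not divide $u$.

Since $v_Y(Pu)\le k$, property (a) gives $F\ne0$ and $\sigma(F)=-\sigma(u)$. If $\sigma(u)=1$, then $F$ is not a norm, by Lemma 8. If $\sigma(u)=-1$, take $p$ from Lemma 9. Then $p\ne1+Y$, so $v_p(Pu)=v_p(u)<v_p(M)$. By (b), $v_p(F)$ is odd, and again $F$ is not a norm.

*Case 2: $\sigma(P)=-1$.* Take $M=Y^{k+1}R_{k-1}$ and $c=(1+Y)M$. Then $\deg c=2^k+k<m+k$. If $h=0$, then $F=c$ has sign $-1$ and is not a norm.

If $h\ne0$, then $F\equiv Ph\pmod M$, and (a) gives $F\ne0$ and $\sigma(F)=-\sigma(h)$. If $\sigma(h)=1$, we are done. Otherwise, Lemma 9 with $k-1$ in place of $k$, together with (b), gives an inert $p$ with $v_p(F)$ odd. ∎

### C. The lower bound

**Theorem 11.** *Let $g$ have degree $r$, and let $\alpha$ and $\alpha^{-1}$ both be roots of $g$. Suppose $y=\alpha+\alpha^{-1}$ has degree $m\ge3$ over $\mathbb F_2$. Then*
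$$b(g)\ge r-m+k+1$$
*for every $k\ge1$ satisfying (4). In particular, $b(g)\ge r-m+\lfloor\log m\rfloor$.*

*Proof:* Let $P$ be the minimal polynomial of $y$, and put $G(X)=X^mP(X+X^{-1})$. Each of the $m$ conjugates $y^{2^i}$ is non-zero and contributes the two distinct roots $\alpha^{\pm2^i}$. Thus $G$ is squarefree of degree $2m$, and $G\mid g$.

Take $c$ from Theorem 10. We claim that some $s\in\mathbb F_2[X]$ satisfies
$$s(\alpha)s(\alpha^{-1})=c(y).$$
If $\alpha\in\mathbb F_{2^m}$, then $\alpha$ has degree $m$. It is not conjugate to $\alpha^{-1}$, since $G$ has $2m$ distinct roots. The Chinese remainder theorem then gives $s$ with $s(\alpha)=c(y)$ and $s(\alpha^{-1})=1$. Otherwise, $\alpha$ has degree $2m$, and $\alpha^{-1}$ is its conjugate over $\mathbb F_{2^m}$. The claim then follows because the field norm $\mathbb F_{2^{2m}}\to\mathbb F_{2^m}$ is onto.

Suppose $s\equiv X^if\pmod G$ with $\deg f<m+k$. Evaluating at $\alpha$ and $\alpha^{-1}$ and multiplying gives $N(f)(y)=c(y)$. Hence $N(f)\equiv c\pmod P$, contrary to Theorem 10. Thus $b(G)\ge m+k+1$, and Lemma 3 gives the bound.

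For the last assertion, take $k=\max\{1,\lfloor\log m\rfloor-1\}$. ∎

Recall that the Zetterberg code of length $2^m+1$ is generated by the minimal polynomial of an element of order $2^m+1$. This polynomial has degree $2m$.

**Corollary 12.** *For $m\ge3$, every binary Melas code of length $2^m-1$ and every binary Zetterberg code of length $2^m+1$ has burst-covering radius*
$$b\ge m+\lfloor\log m\rfloor.$$
*Its dual contains a non-zero word with no cyclic run of more than $m-\lfloor\log m\rfloor$ zeros.*

*Proof:* In both cases $y=\alpha+\alpha^{-1}$ lies in $\mathbb F_{2^m}$. The map $x\mapsto x+x^{-1}$ is at most two-to-one, and it sends the $2m$ roots of the generator polynomial to conjugates of $y$. Hence $y$ has degree $m$. Apply Theorems 11 and 2. ∎

By [12, Theorem 39], it follows that the critical exponent of $\mathrm{Melas}(m)^\perp$ is at most $m-\lfloor\log m\rfloor+1$. The bound given in [12] is $m-1$.

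**Example 13.** Let $M_1=X^7+X+1$ and $k=2$. The construction gives
$$P=1+Y^2+Y^5+Y^6+Y^7,\qquad M=Y^4(1+Y+Y^2)^2,\qquad c=1+Y+Y^4+Y^7.$$
Besides $c$, the members of its class of degree less than $9$ are
$$\begin{aligned}c+P&=Y+Y^2+Y^4+Y^5+Y^6,\\ c+(1+Y)P&=Y^2+Y^3+Y^4+Y^5+Y^7+Y^8,\\ c+YP&=1+Y^3+Y^4+Y^6+Y^8.\end{aligned}$$
The polynomial $c$ and the first two of these have sign $-1$. The last is divisible exactly once by the inert polynomial $1+Y+Y^2$. Thus no burst of length $9$ has syndrome $(c(y),1)$.

Table I compares Theorem 11 with the radii computed in [12] for particular primitive elements.

**Table I.** Bounds on the burst-covering radius of $\mathrm{Melas}(m)$.

| $m$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound of [12] | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
| Theorem 11 | 9 | 10 | 11 | 12 | 13 | 14 | 16 | 17 | 18 |
| Radius computed in [12] | 10 | 11 | 12 | 14 | 15 | 16 | 17 | 18 | 20 |
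| Upper bound of [12] | 10 | 12 | 13 | 15 | 16 | 18 | 19 | 21 | 22 |

## IV. Burst-Covering Radius of BCH Codes

A BCH code need not have a pair of mutually inverse roots, so different obstructions are needed. We give one for suitable primitive elements, and one for all primitive elements.

### A. Primitive elements with a large radius

Suppose $t\mid2^m-1$, and let $\beta=\alpha^t$. Multiplication by $\beta$ preserves the cosets of the subgroup of $t$-th powers. We shall choose $\alpha$ so that one coset contains no value $f(\beta)$ with $f$ of small degree.

**Lemma 14.** *Let $n=2^m-1$, let $t>1$ divide $n$, and let $\chi$ be a multiplicative character of $\mathbb F_{2^m}$ of order $t$. Assume that $\alpha^t$ has degree $m$ for primitive $\alpha$. Let $\mathcal P$ be a set of irreducible binary polynomials other than $X$, of degree at most $k<m$. Assign a complex $t$-th root of unity $\zeta_p$ to each $p\in\mathcal P$. Then, for a uniformly random primitive $\alpha$,*
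$$\Big|\Pr\big[\chi(p(\alpha^t))=\zeta_p\text{ for all }p\in\mathcal P\big]-t^{-|\mathcal P|}\Big|\le\eta,\qquad \eta=\frac{2^{\omega(n)}\,t\,2^{k+1}\,2^{m/2}}n,$$
*where $\omega(n)$ is the number of distinct prime factors of $n$.*

*Proof:* None of the values $p(\alpha^t)$ is zero. By orthogonality, it suffices to show
$$\Big|\mathbb E\prod_{p\in\mathcal P}\chi(p(\alpha^t))^{a_p}\Big|\le\eta\tag{5}$$
whenever the exponents $0\le a_p<t$ are not all zero.

The indicator function of the primitive elements in $\mathbb F_{2^m}^*$ is
$$\frac{\varphi(n)}n\sum_{d\mid n}\frac{\mu(d)}{\varphi(d)}\sum_{\operatorname{ord}\psi=d}\psi.$$
Choose a character $\Psi$ of order $n$ with $\chi=\Psi^{n/t}$, and write each $\psi$ as $\Psi^a$ with $1\le a\le n$. The left side of (5) is then at most $2^{\omega(n)}/n$ times the largest of the quantities $\left|\sum_x\Psi(f_a(x))\right|$, where
$$f_a(X)=X^a\prod_{p\in\mathcal P}p(X^t)^{a_pn/t}.$$
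Since $t$ is odd, the polynomials $p(X^t)$ are squarefree. They are also pairwise coprime and coprime to $X$. Thus $f_a$ has a root of multiplicity strictly between $0$ and $n$, and is not an $n$-th power. It has at most $1+t\sum_p\deg p\le1+t2^{k+1}$ distinct roots. Theorem 4 gives (5). ∎

**Theorem 15.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $e$ satisfy (1), and let $t$ divide $2^m-1$, with $3\le t\le\min\{2e-1,m\}$. For at least a $2^{-m/5}$ fraction of the primitive elements, the radius of $\mathrm{BCH}(e,m)$ satisfies*
$$b\ge(e-1)m+\log\frac{t\,m\log m}{\log t}-9.$$
*In particular, for every even $m\ge m_0$, some primitive element gives*
$$b\ge(e-1)m+\log m+\log\log m-9.$$

*Proof:* Put $\delta=2^{-10}$, and let $k$ be the largest integer with
$$2^k\le\delta\,\frac{t\,m\log m}{\log t}.$$
Since $1\le t/\log t\le m/\log m$, we have $m\le2^k\le\delta m^2$ for large $m$. In particular, $\log m\le k<m$. All estimates below are uniform in $t$.

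Let $\mathcal S$ be the set of irreducible polynomials other than $X$ of degree at most $k/2$. Let $\mathcal L$ be the set of irreducible polynomials with degree in $(k/2,k]$. For $x\ge2$, the number of irreducible polynomials of degree at most $x$ is at most $\sum_{j\le x}2^j/j\le3\cdot2^x/x$. Hence
$$|\mathcal S|\le\frac{3m}{16\log m},\qquad|\mathcal L|\le t\lambda,\qquad\text{where }\lambda=\frac{3\delta m}{\log t}.\tag{6}$$
For large $m$ we have $1\le\lambda\le2\delta m$.

Fix a character $\chi$ of order $t$ and a $t$-th root of unity $\zeta\ne1$. For primitive $\alpha$, put $\beta=\alpha^t$ and $\xi_p=\chi(p(\beta))$. By (1), $\beta$ has degree $m$. Call $\alpha$ *good* if
$$\xi_p=1\text{ for all }p\in\mathcal S,\qquad \xi_p\ne\zeta\text{ for all }p\in\mathcal L.$$

Suppose $\alpha$ is good. A non-zero $f$ of degree at most $k$ has at most one factor from $\mathcal L$, counted with multiplicity. Since $\chi(\beta)=1$, it follows that $\chi(\beta^if(\beta))\ne\zeta$ for every $i$. As $\mathbb F_2(\beta)=\mathbb F_{2^m}$, some residue modulo $M_t$ is not covered at length $k+1$. Thus $b(M_t)\ge k+2$, and Lemma 3 gives $b\ge(e-1)m+k+2$. By the choice of $k$, this implies the stated bound.

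It remains to count the good elements. Let $E$ be the event that $\xi_p=1$ throughout $\mathcal S$, and let $W=|\{p\in\mathcal L:\xi_p=\zeta\}|$. Let $J$ be the least odd integer with $J+1\ge10\lambda$. By Lemma 6,
$$\Pr[\alpha\text{ is good}]\ge\mathbb E[\mathbf 1_EB_J(W)]=\sum_{\substack{T\subseteq\mathcal L\\|T|\le J}}(-1)^{|T|}\Pr\big[E,\ \xi_p=\zeta\text{ for all }p\in T\big].\tag{7}$$

First evaluate the right side with the $\xi_p$ replaced by independent uniform $t$-th roots of unity. In that model,
$$\Pr[W=0]=(1-1/t)^{|\mathcal L|}\ge\exp(-2\lambda),\qquad\mathbb E\binom Wj\le\frac{\lambda^j}{j!}.$$
By Lemma 6 and (6), the value in the model is at least
$$\tfrac12\,t^{-|\mathcal S|}\exp(-2\lambda)\ge2^{-1-3m/16-6\delta m}\ge2^{-1-0.194m}.$$

By Lemma 14, each term of (7) differs from its value in the model by at most $\eta$. Since $2^{\omega(n)}=n^{o(1)}$, we have $\eta\le2^{-m/2+o(m)}$. Since $J\le10\lambda+1$, the number of terms is at most
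$$\sum_{j\le J}\frac{(t\lambda)^j}{j!}\le t^J\exp(\lambda)\le m\,2^{33\delta m}.$$
The total error is therefore at most $2^{-0.4m}$ for large $m$. Hence $\Pr[\alpha\text{ is good}]\ge2^{-m/5}$ for large $m$.

For even $m$, take $t=3$. ∎

**Remark 16.** The theorem also applies to some odd $m$. For example, one may take $t=7$ when $3\mid m$ and $e\ge4$.

The bound exceeds the following heuristic prediction. For fixed $e$, there are $2^{\Theta(m)}$ dual codewords up to shifts. A random string of length $2^m$ avoids runs of $m-k$ zeros with probability about $\exp(-2^{k-1})$. If the codewords behaved like independent random strings, the excess would be $\log m+O(1)$.

### B. A bound for every primitive element

**Theorem 17.** *If $e$ and $m$ satisfy (1), then for every primitive element the radius of $\mathrm{BCH}(e,m)$ satisfies*
$$b\ge(e-1)m+\log\frac e{5m}.$$

*Proof:* For $e<10m$ this follows from (2). Otherwise, put
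$$k=\Big\lfloor\log\frac e{5m}\Big\rfloor\ge1,\qquad s=m-k,\qquad\lambda=2^k,\qquad J=10\lambda-1.$$
By (1), $s\ge1$. For a binary word $c$ of length $n=2^m-1$, indexed cyclically, let $A_i$ be the event
$$c_i=1,\qquad c_{i+1}=\cdots=c_{i+s}=0.$$
Let $W$ count the events that occur. A non-zero word has $W=0$ exactly when it has no cyclic run of $s$ zeros.

Suppose first that $c$ is uniform in $\mathbb F_2^n$. The event that a given window contains a $1$ is increasing in the bits of $c$. Increasing events are positively correlated, by Harris' inequality [4]. Hence
$$\Pr[W=0]\ge(1-2^{-s})^n\ge\exp(-2\lambda).$$
Distinct events $A_i$ with overlapping windows are incompatible, and events with disjoint windows are independent. Thus
$$\mathbb E\binom Wj\le\binom nj2^{-(s+1)j}\le\frac{\lambda^j}{j!}.$$
Lemma 6 gives $\mathbb E\,B_J(W)\ge\frac12\exp(-2\lambda)$.

Now let $c$ be uniform in the dual code. The BCH code has minimum distance at least $2e+1$, so any $2e$ coordinates of $c$ are independent and uniform [9, Ch. 5]. The function $B_J(W)$ is a sum of terms that each depend on at most $J(s+1)\le10\lambda m\le2e$ coordinates. Its expectation is therefore unchanged, and
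$$\Pr[W=0]\ge\tfrac12\exp(-2\lambda)>2^{-em}=\Pr[c=0].$$
Hence some non-zero dual codeword has $Z(c)\le s-1$. Theorem 2 gives $b\ge(e-1)m+k+1$. ∎

Together with (2), this gives $\Delta=\Theta(m)$ whenever $e\ge2^{\varepsilon m}$ for a fixed $\varepsilon>0$. At the largest $e$ allowed by (1), the excess lies between $m/2-\log m-O(1)$ and $m+O(1)$.

## V. Burst-Covering of Typical Syndromes

We now show that, for Melas codes and for BCH codes with fixed $e$, a logarithmic excess suffices to cover almost every syndrome. The proof is Turán's variance argument [14], applied to the unit group modulo shifts.

**Theorem 18.** *Let $g$ have degree $r$, order $n$, and irreducible factors of degrees $d_1,\dots,d_a$. For $\ell\ge2$, the fraction of residues modulo $g$ that are not covered at length $\ell$ is at most*
$$\frac{8r^2\,2^{r-\ell}}n+\sum_{i=1}^a2^{-d_i}.$$

*Proof:* The second term bounds the fraction of non-units. Put $d=\ell-1$. We may assume $2^d\ge2r$, since otherwise the first term exceeds $1$.

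Let $\Gamma=(\mathbb F_2[X]/g)^*/\langle X\rangle$, so that $|\Gamma|\le2^r/n$. For $\gamma\in\Gamma$, let $w(\gamma)$ be the sum of $\Lambda(f)$ over the polynomials $f$ of degree $d$ in the class $\gamma$. If $w(\gamma)>0$, every residue in $\gamma$ is covered at length $\ell$.

For a character $\psi$ of $\Gamma$, put $\widehat w(\psi)=\sum_\gamma w(\gamma)\psi(\gamma)$. The trivial character gives $\widehat w(1)\ge2^d-r\ge2^{d-1}$. Every other character gives $|\widehat w(\psi)|\le r2^{d/2}$, by Theorem 5. Chebyshev's inequality and Parseval's identity yield
$$\frac{|\{\gamma:w(\gamma)=0\}|}{|\Gamma|}\le\frac{\sum_{\psi\ne1}|\widehat w(\psi)|^2}{\widehat w(1)^2}\le\frac{4r^2|\Gamma|}{2^d}\le\frac{8r^2\,2^{r-\ell}}n.\qquad∎$$

For Melas codes, the scarcity of norms gives a converse.

**Theorem 19.** *Let $m\ge3$ and $k\ge0$. For every primitive element, the fraction $\rho$ of syndromes of $\mathrm{Melas}(m)$ covered at length $m+k$ satisfies*
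$$1-\frac{64m^2}{2^k}-2^{1-m}\le\rho\le\frac{C\,2^k}{\sqrt m},$$
*where $C$ is an absolute constant.*

*Proof:* The first inequality is Theorem 18 with $r=2m$ and $n=2^m-1$.

For the second, we follow Landau's method [5], [2]. Let $a_d$ count the polynomials of degree $d$ in $\mathbb F_2[Y]$ in which every inert factor has even exponent. Then
$$A(z)=\sum_{d\ge0}a_dz^d=\prod_{p\text{ not inert}}(1-z^{\deg p})^{-1}\prod_{p\text{ inert}}(1-z^{2\deg p})^{-1}.$$
We compare this with the two Euler products
$$\prod_p(1-z^{\deg p})^{-1}=\frac1{1-2z},\qquad\prod_{p\ne Y}\big(1-\sigma(p)z^{\deg p}\big)^{-1}=\sum_{Y\nmid F}\sigma(F)z^{\deg F}=1-z.$$
The last equality holds because the signs cancel in every degree at least $2$. Multiplying the two products, and accounting for the factor at $p=Y$, gives
$$A(z)=(1-2z)^{-1/2}\prod_{p\text{ inert}}(1-z^{2\deg p})^{-1/2}.$$
The coefficients of $(1-2z)^{-1/2}$ are $\binom{2d}d2^{-d}=O(2^d/\sqrt{d+1})$. The remaining product is analytic for $|z|<2^{-1/2}$, so its coefficients are $O(1.5^d)$. Hence $a_d=O(2^d/\sqrt{d+1})$.

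By Lemma 8, there are $O(2^{m+k}/\sqrt m)$ norms of degree less than $m+k$. If the syndrome $(s_1,s_2)$ is covered at length $m+k$, then $s_1s_2$ is the value of one of these norms at $\alpha+\alpha^{-1}$. Each value of $s_1s_2$ arises from at most $2^{m+1}$ of the $2^{2m}$ syndromes, and the bound follows. ∎

Thus counting norms gives an excess of $\frac12\log m-O(1)$, and the construction of Theorem 10 doubles the leading coefficient for the worst syndrome.

## VI. Conclusion

We have shown that the upper bound on the excess in (2) cannot be lowered below $\lfloor\log m\rfloor$ for any Melas code. For BCH codes with large even $m$, a bound valid for all primitive elements cannot go below $\log m+\log\log m-9$. When $e$ is exponential in $m$ and satisfies (1), the upper bound is within a constant factor of the truth.

The order of the worst-case excess for fixed $e$ remains open. By Theorem 18, a superlogarithmic excess could only come from a vanishing fraction of the syndromes. For Melas codes, treating the norms as a random set of density $m^{-1/2}$ suggests an excess of $\frac32\log m+O(1)$. We have no proof of this in either direction.

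It also remains open whether the excess of $\mathrm{BCH}(2,m)$ tends to infinity for every choice of primitive elements. For odd $m$, we do not even know whether it is unbounded.
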